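# Passive, Contagious or Fatal: Classifying Adversarial Knowledge for Bucketized Data

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A privacy criterion for published data fixes the kinds of facts that an adversary may know, and says nothing about other kinds. We analyze all finite languages of facts about a sensitive value σ, in the random worlds model. A fact is any deterministic or probabilistic function of boundedly many statements "individual *u* has σ," whose arguments may coincide. The adversary may know any number of facts, arranged in any graph, and we count the individuals he must know about in order to reach a confidence threshold.

If σ has frequency at most 1/3 in each group, every language is of one of three kinds. A *passive* language matches the *k* dimension of the privacy skyline to within two individuals, for thresholds up to an explicit constant (1/2 for deterministic binary facts). A *contagious* language matches the *m* dimension up to an additive term depending only on the threshold, and up to a further constant factor if it is probabilistic. A *fatal* language breaches privacy with a number of individuals depending only on the threshold. For deterministic facts about arbitrary values, the same three kinds give recursive ℓ-diversity (at thresholds up to the same constant), (*c*,*k*)-safety (to within two in *k*), and total disclosure.

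We also classify the problem of estimating the adversary's confidence for given knowledge. Suppose that σ is sufficiently rare and that the knowledge covers at most half of each group. For a deterministic non-fatal language, the problem is solvable in randomized polynomial time if the language is weakly separable, and is #BIS-hard otherwise.

## 1. INTRODUCTION

A hospital that publishes a bucketized table reveals which patients form each group and which diagnoses occur in it, but not who has which. How much this hides depends on what the reader already knows. Martin et al. [12] proposed to guard against the worst case over all knowledge of a given size. Chen, LeFevre and Ramakrishnan [3] refined that size into three dimensions: ℓ values excluded for the target, *k* other individuals whose values are known, and *m* individuals whose illness would imply the target's. They call the result the *privacy skyline*.

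Each of these criteria was derived for a hand-picked syntax, and both papers ask about others. Chen et al. pose the identification of useful, efficiently solvable classes of knowledge as the main research direction, and they leave graphs and probabilistic knowledge open. Does each new kind of relationship need a new dimension and a new algorithm?

The syntax certainly matters. Suppose every group has 1,000 patients, of whom 10 have AIDS. The adversary knows a graph on the patients, and wants 50% confidence that a target has AIDS. In the worst case, the number of other patients that his graph must cover depends on what an edge means:

- If it means "both or neither have AIDS," the number is between 980 and 982.
- If it means "if the first has AIDS, so does the second," the number is 367.
- If it means "exactly one has AIDS," the number is at most 4.

The numbers 980 and 367 are the first unsafe points on the *k* and *m* axes of the skyline. We prove that these three behaviors are the only ones among finite languages of facts about one sufficiently rare value.

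### 1.1 Contributions & Organization

Section 2 gives the framework and Section 3 reviews earlier work. Our contributions are as follows.

1. **A bound for networks (Section 4.1).** We bound disclosure independently of the number of passive facts and of the shape of their graph, provided the value is rare enough. In the example, no "both or neither" network covering half of every group raises the confidence above 2%. For networks of implications we find the sharp in-degree threshold.
2. **Mixed knowledge (Section 4.2).** Below an explicit confidence level, the skyline's breach probability remains an exact worst-case bound for a much wider class of knowledge.
3. **A trichotomy (Sections 4.3 and 4.4).** We give the matching attacks that yield the classification stated in the abstract. A language's kind can be read from its truth tables.
4. **A complexity dichotomy (Section 5).** For rare values and knowledge covering at most half of each group, we give an exact sampling algorithm for separable languages. We prove hardness for all other deterministic non-fatal languages.

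Section 6 proves the central inequality. The remaining proofs are in the Appendix.

## 2. THEORETICAL FRAMEWORK

### 2.1 Formalism

**Release candidate:** A release candidate partitions the individuals into groups and lists the multiset of sensitive values in each. Every individual has one value. All reconstructions are equally likely, and Pr and E refer to this distribution. Group $g$ has $n_g$ members and $\#x_g$ occurrences of value $x$. The target value σ occurs somewhere in the release. We write $s_g=\#\sigma_g$ and $p_g=s_g/n_g$.

**Facts:** An *atom* is a statement $x\in u[S]$, meaning that individual $u$ has value $x$. We identify the σ-atom $\sigma\in u[S]$ with $u$.

A *fact type* is a nonconstant rational-valued function $f$ from the subsets of its argument positions to $[0,1]$, scaled to have maximum 1. It is *deterministic* if its values are 0 and 1. A *fact* assigns atoms to the positions, with repetition allowed. If $B$ is the set of true atoms, $f(B)$ is the value of $f$ on the positions holding atoms of $B$.

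**Knowledge:** A *language* Γ is a finite nonempty set of fact types. *Knowledge* $K$ is a finite list of facts, with weight $K(B)=\prod_{f\in K}f(B)$. When $\mathrm E[K]>0$, the adversary's confidence in an atom $a$ is

$$\Pr(a\mid K)=\mathrm E[1_aK]\,/\,\mathrm E[K].$$

This is ordinary conditioning for deterministic facts, and otherwise it is the probabilistic extension proposed in [3]. A confidence $c$ has *odds* $c/(1-c)$ and *negated ratio* $(1-c)/c$.

Let $r\ge2$ bound the arities in Γ, and let $1-\gamma$ be the largest value below 1 taken by its types. Define

$$c_\Gamma=\frac{\gamma}{\gamma+r-1}.$$

The odds of $c_\Gamma$ are $\gamma/(r-1)$. A deterministic language has $c_\Gamma=1/r$.

### 2.2 Skyline Quantities

Let $\mathrm{top}_g(\ell)$ be the total count of the ℓ most frequent values other than σ in group $g$. For $s_g>0$, put

$$T(g,\ell,k)=\frac{n_g-s_g-\mathrm{top}_g(\ell)-k}{s_g},\qquad V(g,m,k)=\prod_{i=0}^{m-1}\frac{n_g-s_g-k-i}{n_g-k-i}.$$

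Each is 0 if one of its numerators is not positive. For $s_g=0$, put $V=1$.

Chen et al. [3, Section 6.1 and Appendix A6] show that the negated ratio of their breach probability $BP_\sigma(\ell,k,m)$ is

$$\min\; T(g,\ell,k_g)\,V(g,m_g,k_g+1)\prod_{h\ne g}V(h,m_h,k_h). \tag{1}$$

The minimum is over groups $g$ containing σ and allocations with $\sum k_h\le k$ and $\sum m_h\le m$. They compute it in one scan. We drop the subscript σ when it is clear. If $BP(0,k,0)<1$, its odds are the maximum of $s_g/(n_g-s_g-k)$ over groups containing σ.

**Proposition 1.** $BP(0,k+m,0)\le BP(\ell,k,m)$.

**Proposition 2.** *Let $U$ be a set of atoms, and let $\mu(B)$ be the probability that the true atoms of $U$ are exactly $B$. Let $i\in U$ be the atom $x\in u[S]$, with $u$ in group $g$. Suppose $U$ mentions the set $Y$ of values for $u$, and mentions at most $k$ other members of $g$. If $d=n_g-\sum_{y\in Y}\#y_g-k$ is positive, then*

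$$\mu(B)\le\frac{\#x_g}{d}\,\mu(B\setminus\{i\})\qquad\text{for all }B\ni i.$$

*The same holds after fixing the values of further individuals, provided those in $g$ are counted in $k$.*

If $\#x_g=0$, the inequality holds with factor 0 whatever $d$ is.

### 2.3 Kinds of Facts

**Definition: Passive and separable types.** *A type $f$ is **0-valid** if $f(\emptyset)=1$. It is **passive** if it is 0-valid and, for all disjoint $A$ and $C$,*

$$f(A)=1\ \Longrightarrow\ f(A\cup C)\le f(C). \tag{2}$$

*It is **separable** if, moreover, the conclusion of (2) always holds with equality.*

Informally, a set of cases that fully satisfies a passive fact never makes further cases more acceptable. These properties survive repeating arguments and fixing arguments to false.

**Definition: Kinds of languages.** *A language is **fatal** if some type is not 0-valid, **passive** if all types are passive, and **contagious** otherwise. It is **separable** if all types are separable.*

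| Fact | Kind |
|---|---|
| $u$ does not have σ | separable |
| Both or neither of $u,v$ have σ | separable |
| Weight 1 if $u,v$ agree on σ, and $1-\gamma$ if not | separable |
| An even number of $u,v,w$ have σ | separable |
| At most one of $u,v$ has σ | passive, not separable |
| If $u$ has σ, so does $v$ | contagious |
| If $u$ and $v$ have σ, so does $w$ | contagious |
| Exactly one of $u,v$ has σ | fatal |

## 3. DESIDERATA & RELATED WORK

A general answer should apply to any syntax, allow any graph of relationships, and come with attacks showing that its guarantees are tight. We know of no earlier classification of knowledge languages for attribute disclosure.

**Worst-case knowledge.** ℓ-Diversity [11] handles negated atoms, (*c*,*k*)-safety [12] handles implications, and the skyline [3] handles three specific forms. Martin et al. observed that the worst implications all have the target as their consequent. Our bound for 0-valid facts alone is essentially their argument. Both [12] and [3] prove hardness for given knowledge with no restriction on frequencies or coverage. Later work treats probabilistic knowledge through maximum entropy [4] or distributions of sensitive values [18]. Kifer [9] criticized the random worlds assumption, which we retain.

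**Correlated data.** Ghosh and Kleinberg [6] bound the change in belief caused by a differentially private mechanism, for positively affiliated priors or priors with bounded total influence. Theorem 1 needs neither assumption. It uses rarity of the value instead, and it bounds the final belief rather than the change.

**Constraint languages.** Classifying all finite languages follows Schaefer [14]. For deterministic 0-valid types, separability is Marx's *weak separability* [13], and passivity is one of its two conditions. Marx used it to classify the parameterized problem of finding a solution of given size; see also [2]. We borrow two devices from that work: branching on a violated constraint, and identifying arguments to obtain a binary relation. The weighted analysis, the comparison with the skyline and the sampler are, to our knowledge, new.

**Sampling.** Recent sampling algorithms for general constraints [8, 10] assume local lemma conditions, which restrict the dependencies of each constraint. Ours allows unbounded degrees together with the exact group counts. Its recursive design is in the spirit of Anand and Jerrum [1], and it uses a standard Bernoulli factory [7].

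## 4. CLASSIFYING ADVERSARIAL KNOWLEDGE

### 4.1 Networks of Facts

An *influence graph* for knowledge $K'$ is a directed graph on its atoms with the following property: $K'(B)\le K'(B\setminus A)$ whenever $A\subseteq B$ and no arc leads from $B\setminus A$ to $A$. For a conjunction of implications $v\to u$, the arcs $v\to u$ form an influence graph.

**Theorem 1.** *Let $\mu$ be a nonnegative weight on the subsets of a finite set $U$ of atoms. Suppose there are numbers $\lambda_i\ge0$ with*

$$\mu(B)\le\lambda_i\,\mu(B\setminus\{i\})\qquad\text{whenever }i\in B. \tag{3}$$

*Let $K$ consist of any number of facts from a passive language, together with knowledge $K'$ that has an influence graph with in-degrees $\Delta_i$. Fix $a\in U$. Suppose that $0<\rho\le\gamma/(r-1)$ and that $\lambda_i(1+\rho)^{\Delta_i}\le\rho$ for all $i\ne a$. Then*

$$\sum_{B\ni a}\mu(B)K(B)\ \le\ \lambda_a(1+\rho)^{\Delta_a}\sum_{B\not\ni a}\mu(B)K(B).$$

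The proof is in Section 6. Neither the number of passive facts nor their arrangement enters the bound.

**Corollary.** *Let $K$ mention only σ-atoms, and at most $k+1$ members of each group, counting the target $t$. Suppose $BP(0,k,0)<1$, and let λ be its odds.*

*(a) If $K$ comes from a passive language Γ and $BP(0,k,0)\le c_\Gamma$, then $\Pr(t\mid K)\le BP(0,k,0)$.*

*(b) Suppose $K$ consists of negated atoms and implications with in-degree at most Δ, where $\Delta\ge2$. If $\lambda\le(\Delta-1)^{\Delta-1}/\Delta^\Delta$, the odds of $t$ are at most the least positive root of $\rho=\lambda(1+\rho)^\Delta$. That root is at most $1/(\Delta-1)$.*

*The constant $c_\Gamma=1/r$ for deterministic languages and the constant in (b) are best possible. Above either one, there are such networks whose confidence tends to 1 on releases with increasingly many identical groups.*

The limit on coverage is per group, so the network may span a constant fraction of the whole population. The constant in (b) is the one familiar from Shearer's form of the local lemma [15].

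### 4.2 Mixed Knowledge

**Theorem 2.** *Let $K=K_0K_1K_2$, where:*

- *$K_0$ is any nonnegative function of the values of $k_0$ individuals, none of whom is $t$ or is mentioned in $K_1$ or $K_2$;*
- *$K_1$ consists of facts from a passive language Γ, on the σ-atoms of $t$ and $k_1$ others;*
- *$K_2$ consists of 0-valid facts of any arity, on the σ-atoms of $t$ and $m$ others and on ℓ further atoms of $t$.*

*Put $k=k_0+k_1$. If $BP(\ell,k,m)\le c_\Gamma$, or if $K_1$ is empty, then*

$$\Pr(\sigma\in t[S]\mid K)\le BP(\ell,k,m).$$

The knowledge expressions of [3] are a special case, so the bound is attained. Under this hypothesis, widening their syntax to the three classes above leaves the worst case unchanged.

### 4.3 The Trichotomy

**Definition: Knowledge needed for a breach.** *$BP_\Gamma(N)$ is the supremum of $\Pr(t\mid K)$ over targets $t$ and knowledge from Γ on the σ-atoms of $t$ and at most $N$ others. $N_\Gamma(c)$ is the least $N$ with $BP_\Gamma(N)\ge c$.*

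Let $k^*(c)$ be the least $k$ with $BP(0,k,0)\ge c$, and let $m^*(c)$ be the least $m$ with $BP(0,0,m)\ge c$. Put

$$j(c)=\max\left\{2,\ \left\lceil\log_2\frac{9c}{1-c}\right\rceil\right\}.$$

**Theorem 3.** *Let Γ be any language, let $0<c<1$, and suppose $p_g\le1/3$ for every group.*

*(a) If Γ is passive, then $k^*(\min\{c,c_\Gamma\})\le N_\Gamma(c)\le k^*(c)+2$.*

*(b) If Γ is contagious and deterministic, then $m^*(c)\le N_\Gamma(c)\le m^*(c)+j(c)+1$. For any contagious Γ,*

$$m^*(c)\le N_\Gamma(c)\le C_\Gamma\,(m^*(c)+1)+j(c),$$

*where $C_\Gamma$ depends only on Γ.*

*(c) If Γ is fatal, then $N_\Gamma(c)\le j(c)$.*

For $c\le c_\Gamma$, part (a) determines $N_\Gamma(c)$ to within 2. For larger $c$, the two sides are still close when σ is rare. Indeed,

$$k^*(c)=\max\Big\{0,\ \min_{g:\,s_g>0}\lceil n_g-s_g/c\rceil\Big\},$$

so $k^*(c_\Gamma)\ge(1-\max_g p_g/c_\Gamma)\,k^*(c)$. Part (c) says that enlarging the groups gives no worst-case protection against a fatal language.

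### 4.4 Comparisons

Now let facts mention any values, as in [12]. Let $MD_\Gamma(N)$ be the largest confidence in any atom, under knowledge from Γ that mentions at most $N$ other atoms. We compare it with two known quantities:

- $\mathit{Div}(N)=\max_\sigma BP_\sigma(N,0,0)$. The condition $\mathit{Div}(N)<c$ is recursive $(c/(1-c),\,N+2)$-diversity [3, Proposition 4].
- $\mathit{Imp}(N)$ is the maximum disclosure under $N$ basic implications. The condition $\mathit{Imp}(N)<c$ is $(c,N)$-safety [12].

**Theorem 4.** *Let Γ be deterministic, let $N\ge2$, and suppose there are at least three sensitive values.*

*(a) If Γ is passive, then $MD_\Gamma(N)\ge \mathit{Div}(N)$, with equality whenever $\mathit{Div}(N)\le1/r$.*

*(b) If Γ is contagious, then $\mathit{Imp}(N-2)\le MD_\Gamma(N)\le \mathit{Imp}(N)$.*

*(c) If Γ is fatal, then $MD_\Gamma(2)=1$.*

With the qualifications stated in Theorems 3 and 4, the earlier criteria therefore fill every nontrivial cell of the following table.

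| | Passive | Contagious | Fatal |
|---|---|---|---|
| Facts about σ | skyline, $k$ axis | skyline, $m$ axis | no protection |
| Facts about any values | ℓ-diversity | $(c,k)$-safety | no protection |

## 5. EFFICIENT ALGORITHMS

### 5.1 Checking Safety

The kind of a language is found by testing $f(\emptyset)=1$ and at most $3^r$ instances of (2) for each type. Theorem 3 then reduces worst-case safety to the skyline, within the stated slack.

To certify $BP_\Gamma(N)<c$, it suffices to check the point $(0,N,0)$ at threshold $\min\{c,c_\Gamma\}$ if Γ is passive. If Γ is contagious, it suffices to check $(0,0,N)$ at threshold $c$. The checking and anonymization algorithms of [3] apply unchanged.

### 5.2 Confidence for Given Knowledge

A data owner may also want the confidence that results from one particular network. Here the dividing line is separability.

**Theorem 5.** *Let Γ be separable, deterministic or not. Suppose $K$ mentions only σ-atoms, and at most half the members of each group, counting $t$. Suppose also that $p_g\le\gamma^2/(40r^2)$ for every group. Then a randomized algorithm outputs 1 with probability exactly $\Pr(t\mid K)$, in expected polynomial time. Hence $O(\varepsilon^{-2})$ runs estimate the confidence within $\pm\varepsilon$, with probability at least 3/4.*

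Recall that #BIS is the problem of counting independent sets in bipartite graphs, and that an FPRAS is a fully polynomial randomized approximation scheme [5].

**Theorem 6.** *Let Γ be deterministic, not fatal and not separable, and fix a rational $p\in(0,1/3]$. Consider instances in which every group has $p_g=p$ and one mentioned member. Suppose a randomized algorithm estimates their confidence within $\pm\varepsilon$, in time polynomial in the input size and $1/\varepsilon$. Then #BIS has an FPRAS. If Γ is passive, then moreover NP = RP.*

We now describe the algorithm of Theorem 5. Let $w_g$ be the number of unmentioned members of group $g$. A *state* $(U,s)$ consists of a subset $U$ of the mentioned individuals and a vector $s$ of counts, each between zero and its original value. Define

$$Z(U,s)=\sum_{B\subseteq U}K(B)\prod_g\binom{w_g}{s_g-|B\cap g|}.$$

Binomial coefficients with a negative lower index are zero. In every state $s_g\le w_g$, so the term $B=\emptyset$ makes $Z$ positive. Let $Z_i$ be the part of the sum with $i\in B$, and let $e_g$ be the unit vector of group $g$. For $i\in U\cap g$, put

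$$q_i=\frac{Z_i(U,s)}{Z(U,s)},\qquad y_g=\frac{Z(U,s-e_g)}{Z(U,s)},\qquad \varphi_i=\frac{Z_i(U,s)}{Z(U,s-e_g)}.$$

If $s_g=0$, then $q_i=y_g=0$ and $\varphi_i$ is not needed. Otherwise $q_i=y_g\varphi_i$. The confidence is $q_t$ in the initial state.

**Proposition 3.** *If $s_g\ge1$, then*

$$\frac{s_g}{y_g(U,s)}=(w_g-s_g+1)+\sum_{i\in U\cap g}\big(\varphi_i(U,s)+q_i(U,s-e_g)\big).$$

Equivalently, $y_g=\lambda_g/(1+M\bar x)$, where

$$\lambda_g=\frac{s_g}{w_g-s_g+1},\qquad M=\frac{2|U\cap g|}{w_g-s_g+1},$$

and $\bar x$ is the average of the $2|U\cap g|$ terms in the sum. Put $\kappa=(r-1)/\gamma$. The following procedures toss coins with these biases without computing them.

**Coin for $q_i$.** Toss $y_g$. If it gives 0, return 0. Otherwise return a toss of $\varphi_i$.

**Coin for $y_g$ or $\kappa y_g$.**

1. *Gate.* Continue with probability $\lambda_g$ or $\kappa\lambda_g$, respectively. Otherwise return 0.
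2. With probability $1/(1+M)$, return 1.
3. Choose one of the $2|U\cap g|$ terms uniformly and toss its coin. If it gives 1, return 0. Otherwise go to step 2.

**Coin for $\varphi_i$.** Work in a local copy of the state, initially $(U,s-e_g)$. To *delete* $v$, toss $q_v$ in the current state. If it gives 1, the procedure returns 0. Otherwise remove $v$ from $U$.

1. Delete $i$, and set $A=\{i\}$. No fact is closed yet.
2. If every unclosed fact has $f(A)=1$, return 1. Otherwise take the first unclosed $f$ with $f(A)<1$. Let $v_1,\dots,v_b$ be its atoms still in $U$, so $b\le r-1$.
3. Choose one of the following branches.
   - With probability $f(A)$, delete $v_1,\dots,v_b$ and close $f$.
   - For each $d\le b$, with probability $1/\kappa$, delete $v_1,\dots,v_d$ and toss $\kappa y_h$, where $h$ is the group of $v_d$. If it gives 0, return 0. Otherwise decrease $s_h$ by one and add $v_d$ to $A$.
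   - With the remaining probability, return 0.
4. Go to step 2.

Appendix A5 proves correctness and shows that the gates make the recursion subcritical.

## 6. PROOF OF THEOREM 1

The idea is to remove from each set $B\ni a$ a subset $A\ni a$ that the facts do not need, and then to bound the total weight of the possible removals.

**The search.** Fix an order on the atoms and on the facts. Given $B\ni a$, start with $A=\{a\}$, with only $a$ inspected and no fact closed. *Inspecting* an atom means testing whether it lies in $B$ and, if so, adding it to $A$. Repeat the first applicable rule.

1. If an uninspected atom has an arc into $A$, inspect the first such atom.
2. If an unclosed passive fact has $f(A)<1$, take the first such fact. Inspect its uninspected atoms in order, stopping at the first one in $B$. If none is in $B$, close the fact.

The search terminates, so it defines a finite decision tree. A node for Rule 1 has two branches. At a node for Rule 2, the set $A$ contains an atom of $f$, because $f(\emptyset)=1$. That node therefore has at most $r-1$ branches that add an atom, and one branch that closes $f$.

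**The weight at a leaf.** Consider a leaf with final set $A$ and $b$ closed facts, and any $B$ that reaches it. We compare $B$ with $B\setminus A$.

- All atoms of a closed fact have been inspected. Hence $f(B)=f(A)\le1-\gamma$, while $f(B\setminus A)=f(\emptyset)=1$.
- An unclosed passive fact has $f(A)=1$. Hence $f(B)\le f(B\setminus A)$, by (2).
- No arc leads from $B\setminus A$ into $A$. Hence $K'(B)\le K'(B\setminus A)$.

Applying (3) once for each atom of $A$ now gives

$$\mu(B)K(B)\le\Lambda\cdot\mu(B\setminus A)K(B\setminus A),\qquad \Lambda=(1-\gamma)^b\prod_{i\in A}\lambda_i.$$

For a fixed leaf, the map $B\mapsto B\setminus A$ is injective, and its images omit $a$. It therefore suffices to prove that

$$\sum_{\text{leaves}}\Lambda\le\lambda_a(1+\rho)^{\Delta_a}. \tag{4}$$

**Summing over leaves.** At a Rule 1 node, label the branch that adds an atom with $\rho/(1+\rho)$, and the other with $1/(1+\rho)$. At a Rule 2 node, label each branch that adds an atom with ρ, and the closing branch with $1-\gamma$.

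Since $(r-1)\rho\le\gamma$, the labels at every node sum to at most 1. Let $P$ be the product of the labels on the path to a leaf. Then $\sum_{\text{leaves}}P\le1$, as in Kraft's inequality.

If the path uses Rule 1 exactly $d$ times, then

$$P=\rho^{|A|-1}(1+\rho)^{-d}(1-\gamma)^b.$$

Each such use inspects a new in-neighbor of $A$, so $d\le\sum_{i\in A}\Delta_i$. Using $\lambda_i\le\rho(1+\rho)^{-\Delta_i}$ for $i\ne a$, we get $\Lambda\le\lambda_a(1+\rho)^{\Delta_a}P$. Summing over leaves proves (4). ❑

## 7. CONCLUSIONS & FUTURE WORK

Within the stated ranges, new finite languages of facts about a sensitive value do not call for new skyline dimensions. Each one behaves like the $k$ dimension, behaves like the $m$ dimension, or cannot be guarded against in the worst case. Estimating the confidence for a given network has a different boundary, at separability.

The results leave several cases unsettled.

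- **High thresholds.** For passive languages and $c>c_\Gamma$, Theorem 3 gives a range rather than a value within 2.
- **Distinct arguments.** The safety guarantees and the sampler remain valid if the arguments of a fact must be distinct. Our attacks and hardness proofs use repeated arguments, so that setting may have further classes.
- **Relations between whole values.** "These two have the same disease, whichever it is" mentions every atom of both people, and our bounds do not cover it usefully. It can be dangerous: if two groups share only σ, one such fact across them reveals σ with certainty.
- **Probabilistic hardness.** Theorem 5 covers probabilistic facts, but Theorem 6 does not.

## A. APPENDIX

### A1. Proofs of the Propositions and the Corollary

**Proposition 1.** Fix a group $g$ containing σ, drop its subscript, and allocate everything in (1) to it. If $n-s-k-m\le0$, the product is zero. Otherwise it is at most

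$$\frac{n-s-k}{s}\prod_{i=1}^m\frac{n-s-k-i}{n-k-i}.$$

Since $s\ge1$, the $i$-th denominator is at least $n-s-k-i+1$. Substituting this bound makes the product telescope to $T(g,0,k+m)$. ❑

**Proposition 2.** If $B$ contains another atom of $u$, then $\mu(B)=0$. Otherwise, condition on the values of all other individuals involved. The value of $u$ is then uniform among the remaining occurrences in $g$. At most $\#x_g$ of these equal $x$, and at least $d$ lie outside $Y$. Averaging over the conditionings consistent with $B$ gives the claim. ❑

**Proposition 3.** For all integers $b\ge0$,

$$s\binom w{s-b}=b\binom w{s-b}+(w-s+1+b)\binom w{s-1-b}.$$

Take $s=s_g$, $w=w_g$ and $b=|B\cap g|$. Multiply by the other factors in the definition of $Z$, and sum over $B$. This gives

$$s_gZ(U,s)=\sum_{i\in U\cap g}Z_i(U,s)+(w_g-s_g+1)Z(U,s-e_g)+\sum_{i\in U\cap g}Z_i(U,s-e_g).$$

Divide by $Z(U,s-e_g)$. ❑

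**Corollary.** By Proposition 2, condition (3) holds with every $\lambda_i=\lambda$. For (a), apply Theorem 1 with no arcs and $\rho=\gamma/(r-1)$.

For (b), the function $\rho/(1+\rho)^\Delta$ has its maximum $(\Delta-1)^{\Delta-1}/\Delta^\Delta$ at $\rho=1/(\Delta-1)$. So the stated root exists and is at most $1/(\Delta-1)\le1$. Apply Theorem 1 with this root, treating negated atoms as passive facts with $r=2$ and $\gamma=1$.

For sharpness, take many identical groups and place each node of a complete tree in its own group. Declare $k$ other members of each group false. The nodes are now independent, each with odds λ.

For (a), give each internal node $r-1$ children, and require its truth value to equal the integer sum of theirs. This type is passive, since none of its nonempty satisfying sets contains another. The solutions are the empty set and the root-to-leaf paths. At depth $d$, the root therefore has odds $\lambda((r-1)\lambda)^d$. These diverge if $BP(0,k,0)>1/r$.

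For (b), give each internal node Δ children that imply it. The odds of the root satisfy $R_0=\lambda$ and $R_{d+1}=\lambda(1+R_d)^\Delta$. They increase to the least fixed point if there is one, and diverge otherwise. ❑

### A2. Proof of Theorem 2

Let $g$ be the group of $t$. We may assume that $s_g>0$ and $BP(\ell,k,m)<1$, so all factors in (1) are positive.

Fix the values of the individuals in $K_0$. This makes $K_0$ constant. It suffices to prove the bound for each such choice of positive weight, since the confidence is a weighted average over these choices. Let $P$ be the resulting distribution, reweighted by $K_1$.

List the atoms of $K_2$ as $a_0,\dots,a_{\ell+m}$. The target atom comes first, then the atoms $x_i\in t[S]$, and then the σ-atoms of the $m$ others. Let $E_i$ be the event that $a_0,\dots,a_i$ are all false. We have $K_2\le1$ everywhere and $K_2=1$ on $E_{\ell+m}$. The odds of the target are therefore at most

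$$P(a_0)\,/\,P(E_{\ell+m}). \tag{5}$$

For each $i$, apply Theorem 1 to $K_1$, with root $a_i$ and no arcs. The set $U$ consists of $a_i$ and the atoms of $K_1$, excluding $a_0,\dots,a_{i-1}$. The weight $\mu(B)$ is the probability that those earlier atoms are false and the true atoms of $U$ are $B$.

Every non-root atom of $U$ is the σ-atom of someone other than $t$. No other atom of that person is involved, and at most $k+m$ other members of that person's group are involved. By Propositions 1 and 2, its factor in (3) is at most $\gamma/(r-1)$. If $K_1$ is empty, there are no non-root atoms. In either case, the odds of $a_i$ under $P$, given that the earlier atoms are false, are at most its own factor in Proposition 2.

Let $k_h$ and $m_h$ count the $k$ and the $m$ individuals in group $h$. Put $d_i=n_g-s_g-k_g-\sum_{i'\le i}\#(x_{i'})_g$. We obtain three bounds.

- For the target, $P(a_0)\le(s_g/d_0)\,P(E_0)$.
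- For $1\le i\le\ell$, the odds of $a_i$ are at most $\#(x_i)_g/d_i$. Hence $P(E_i\mid E_{i-1})\ge d_i/d_{i-1}$.
- For the successive individuals of $K_2$ in group $h$, the conditional probabilities of being false are at least the successive factors of $V(h,m_h,k_h)$. For $h=g$, we use $V(g,m_g,k_g+1)$, since $t$ is also involved.

Finally, $d_\ell/s_g\ge T(g,\ell,k_g)$. Multiplying these bounds shows that (5) is at most the reciprocal of (1). ❑

### A3. Proof of Theorem 3

The lower bound in (a) follows from part (a) of the Corollary. The lower bound in (b) follows from Theorem 2 with $K_0$ constant and $K_1$ empty.

It remains to construct attacks. Write $\nu=(1-c)/c$ and $j=j(c)$, so $9\cdot2^{-j}\le\nu$. An attack succeeds if its negated ratio is at most ν.

**Repetition.** Repeating a list of facts many times makes its weight tend to the indicator that the weight equals 1. Since $BP_\Gamma$ is a supremum, we may use these limits whenever the limiting knowledge has positive expectation. Deterministic languages need no limits.

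**Ties.** A *tie* on a set $H$ of atoms has weight 1 if all are false, weight 0 or 1 if all are true, and weight 0 otherwise. Every non-fatal language yields ties, as follows. Take any type $f$.

- If $f$ is below 1 when all its arguments are true, use $f(z,\dots,z)$ for each $z\in H$.
- Otherwise, choose $A$ with $f(A)<1$. For every ordered pair $z,z'\in H$, put $z$ in the positions of $A$ and $z'$ in the rest.

In both cases, repetition gives a tie.

**Two estimates.** Consider a group with $n$ members, $s\ge1$ occurrences of σ, and $p=s/n\le1/3$. Put $\lambda=s/(n-s)$, so $\lambda\le\min\{1/2,\,3p/2\}$.

A tie on $n-s$ members other than $t$ forces them all to be false, because $n-s>s$. This makes $t$ certain. Thus, for every non-fatal Γ,

$$N_\Gamma(c)\le n_h-s_h\quad\text{for every group }h\text{ containing }\sigma. \tag{6}$$

Next, let $H$ consist of $J$ members other than $t$, where $2\le J\le n-s$. The probability that $H$ is all true is at most $\lambda^J$ times the probability that it is all false. Given that $H$ is all false, $t$ is true with probability at least $p$. Hence

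$$\frac{\Pr(H\text{ all true})}{\Pr(t\text{ true},\ H\text{ all false})}\le\frac{\lambda^J}{p}\le9p\,2^{-J}. \tag{7}$$

**Passive languages.** Choose a group containing σ that minimizes $n-s/c$, so that $s/(n-k^*(c))\ge c$. Let $N=k^*(c)+2$. By (6), we may assume $N<n-s$.

Tie $N$ members of this group other than $t$. The resulting probability θ that they are all true is at most $\lambda^N$. So $N\theta\le\lambda\le3s/(2n)$. The other $n-N$ members are exchangeable, so the confidence is

$$\frac{s-N\theta}{n-N}\ \ge\ \frac{s\,(1-3/(2n))}{n-N}\ \ge\ \frac{s}{n-N+2}\ \ge\ c.$$

The middle inequality uses $(n-N)/(n-N+2)\le1-2/n$.

**Fatal languages.** Choose $f$ and $A$ with $f(\emptyset)<1=f(A)$. In a group containing σ, choose $t$ and a set $H$ of $\min\{j,n-s\}$ other members. For each $z\in H$, put $t$ in the positions of $A$ and $z$ in the rest, and apply repetition.

The result permits $t$ true with $H$ all false. If $t$ is false, it forces $H$ to be all true. That is impossible if $|H|=n-s$. Otherwise, (7) bounds the negated ratio by $\nu p\le\nu$.

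**Contagious languages.** Choose $f$ and disjoint $A,C$ with $f(A)=1$ and $\alpha=f(C)<\beta=f(A\cup C)$. Let $F(x,y,z)$ be the fact with $x$ on $A$, $y$ on $C$ and $z$ elsewhere. Then

$$F(0,0,0)=F(1,0,0)=1,\qquad F(0,1,0)=\alpha,\qquad F(1,1,0)=\beta. \tag{8}$$

Take $t$ in a group $g$ with frequency $p$, a set $H$ of other members of $g$, and a set $L$ of further individuals. Tie $H$, fix $z\in H$, and assert $F(t,v,z)$ for every $v\in L$. Let $X$ be the number of true atoms in $L$. All weights are at most 1, so by (7) the negated ratio is at most

$$\frac{\mathrm E[1_{\neg t}\,\alpha^X\mid H\text{ all false}]}{\mathrm E[1_t\,\beta^X\mid H\text{ all false}]}+9p\,2^{-|H|}\beta^{-|L|}, \tag{9}$$

where $0^0=1$. We make the first term at most $\nu(1-p)$ and the second at most $\nu p$. Write $m=m^*(c)$.

*Deterministic case.* Here $\alpha=0$ and $\beta=1$. By (6), we may assume $n_h-s_h>m+j+1$ for every group containing σ, so all the choices below fit.

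Take $g$ and an allocation $(m_h)$ attaining (1) for $(0,0,m)$, using only groups that contain σ. Its product is at most ν. Let $L$ follow this allocation, with one additional member of $g$, and let $|H|=j$. The first term of (9) is

$$T(g,0,j)\,V(g,m_g+1,j+1)\prod_{h\ne g}V(h,m_h,0).$$

Both $T$ and the factors of $V$ decrease in their last argument, and the additional factor is at most $1-p$. So this term is at most $\nu(1-p)$. The second term is at most $\nu p$. The attack uses at most $m+j+1$ other individuals.

*General case.* Let $g$ have the largest frequency $p$, and take $L$ and $H$ inside $g$, with

$$|L|=\left\lceil\frac{4(m+2)}{\beta-\alpha}\right\rceil,\qquad |H|=j+\big\lceil|L|\log_2(1/\beta)\big\rceil.$$

Then $|L|+|H|\le C_\Gamma(m+1)+j$, and the second term of (9) is at most $\nu p$. By (6), we may assume $n_h-s_h>|L|+|H|$ for every group containing σ.

In particular, $n_h>2m$ in those groups. In (1) for $(0,0,m)$, each factor of $V$ is therefore at least $1-2p\ge e^{-4p}$. Also $T\ge(1-p)/p\ge e^{-4p}/p$. Since the minimum in (1) is at most ν,

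$$\nu\ge e^{-4p(m+1)}/p. \tag{10}$$

Given that $H$ is all false, let $X_0$ and $X_1$ be distributed as $X$ when $t$ is false and true, respectively. Then $X_1$ is stochastically at most $X_0$, so $\mathrm E\beta^{X_1}\ge\mathrm E\beta^{X_0}$.

The variable $X_0$ is hypergeometric. It is therefore distributed as a sum of independent Bernoulli variables [17], whose means $\pi_i$ sum to $\mathrm EX_0\ge|L|p$. Thus

$$\frac{\mathrm E\alpha^{X_0}}{\mathrm E\beta^{X_0}}=\prod_i\frac{1-(1-\alpha)\pi_i}{1-(1-\beta)\pi_i}\le\prod_i\big(1-(\beta-\alpha)\pi_i\big)\le e^{-4p(m+2)}.$$

The conditional odds against $t$ are at most $1/p$. By (10), the first term of (9) is at most $\nu e^{-4p}\le\nu(1-p)$. ❑

### A4. Proof of Theorem 4

Two distinct atoms of one individual cannot both be true. A tie on two or more of them therefore makes them all false.

**(a)** For the lower bound, tie the target's atoms for the $N$ most frequent other values in its group, or for all other values if there are fewer than $N$.

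For the upper bound, suppose $\mathit{Div}(N)\le1/r$. Consider any mentioned atom $x\in u[S]$, including the target, with $\#x_g>0$. In the notation of Proposition 2, $|Y\setminus\{x\}|+k\le N$, where $k$ is the number of other mentioned members of $g$.

Since $\mathit{Div}(N)<1$, more than $N$ values other than $x$ occur in $g$, each at least once. So $\sum_{y\in Y\setminus\{x\}}\#y_g+k$ is at most the total count of the $N$ most frequent such values. The atom's factor in (3) is therefore at most the odds of $\mathit{Div}(N)$, which are at most $1/(r-1)$. Apply Theorem 1 with no arcs.

**(b)** Let the target be $a$ and the other atoms be $b_1,\dots,b_N$. For 0-valid facts, the confidence is at most

$$\frac{\Pr(a)}{\Pr(a)+\Pr(a,b_1,\dots,b_N\text{ all false})}.$$

This is the confidence under the implications $b_i\to a$, so it is at most $\mathit{Imp}(N)$.

Conversely, $\mathit{Imp}(N-2)$ is attained by a conjunction $K$ of $N-2$ implications $b_i\to a$, where $a$ is the target atom [12, Theorem 9 and Lemmas 10 and 11]. Let $t$ be the individual in $a$. For two distinct values $y,y'$, let $z,z'$ be the corresponding atoms of $t$. By (8), a tie on $\{z,z'\}$ together with the facts $F(a,b_i,z)$ expresses "$K$ holds, and $t$ has neither $y$ nor $y'$." It mentions at most $N$ atoms other than $a$.

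Every reconstruction satisfies the second condition for the same positive number of pairs $\{y,y'\}$. Hence $\Pr(a\mid K)$ is a weighted average of the confidences for these pairs, and some pair achieves at least this value.

**(c)** Use the fatal attack of A3 on a target atom of positive probability, with $H$ consisting of two other atoms of the same individual. They cannot both be true, so the target is certain. ❑

### A5. Proof of Theorem 5

The hypotheses give $w_g-s_g+1\ge0.49\,n_g$ in every state. Consequently

$$\lambda_g\le\lambda:=\frac{\gamma^2}{16r^2},\qquad M\le3,\qquad\kappa\lambda\le\frac12.$$

The gates are thus valid probabilities. So are the branches in the φ procedure, since $f(A)+b/\kappa\le(1-\gamma)+\gamma=1$.

**Correctness.** We use induction on $\sum_gs_g$. At each level we treat φ first, then $y$, and then $q$. The φ procedure only tosses coins in states with a smaller total.

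Run the search of Section 6 on subsets of $U$, with root $i$ and no arcs. Consider a leaf with inspected set $I$ and true set $A$. Let ω be the product of $f(A)$ over its closed facts.

The sets reaching this leaf are exactly those with $B\cap I=A$. For these sets, separability gives $K(B)=\omega K(B\setminus A)$. Writing $e_A$ for the vector of group counts of $A$, we obtain

$$\varphi_i(U,s)=\sum_{\text{leaves}}\omega\,\frac{Z(U\setminus I,\ s-e_A)}{Z(U,\ s-e_g)}. \tag{11}$$

The φ procedure walks down this same tree. Let $(U',s')$ be its current state.

- Deleting $v$ succeeds with probability $1-q_v=Z(U'\setminus\{v\},s')/Z(U',s')$.
- Choosing a branch that adds an atom, and passing its $\kappa y_h$ toss, contribute the factor $y_h=Z(U',s'-e_h)/Z(U',s')$.
- Choosing the closing branch contributes the factor $f(A)$.

Along the path to a leaf, these factors telescope to its term in (11). If a count would become negative, both that term and the path probability are zero. So the procedure returns 1 with probability $\varphi_i$.

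After the gate of the $y$ procedure, the success probability π satisfies

$$\pi=\frac1{1+M}+\frac M{1+M}(1-\bar x)\,\pi.$$

Hence $\pi=1/(1+M\bar x)$, and Proposition 3 proves the procedure correct. The $q$ procedure is correct because $q_i=y_g\varphi_i$.

**Running time.** Call a toss of a $q$ coin or a $\kappa y$ coin a *request*.

A round of the φ procedure makes at most $r$ requests. It leads to another round with probability at most $(1-\gamma)+\gamma\kappa\lambda\le1-\gamma/2$. Including the initial deletion, a φ toss therefore makes at most $1+2r/\gamma\le(2r+1)/\gamma$ direct requests in expectation.

A request passes its gate with probability at most $\kappa\lambda$. It then makes at most $M\le3$ tosses of φ or $q$ coins in expectation, and possibly one more φ toss. The expected number of requests it directly generates is thus at most

$$\kappa\lambda\cdot4\cdot\frac{2r+1}{\gamma}=\frac{(r-1)(2r+1)}{4r^2}<\frac12.$$

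These requests occur in states with a smaller total. By induction, each request leads to at most two requests in expectation, counting itself. For fixed Γ, each involves an expected constant number of rounds, and each round takes polynomial time. ❑

### A6. Proof of Theorem 6

Choose $f$ and disjoint $A,C$ with $f(A)=1$ and $f(C)\ne f(A\cup C)$. Form $F$ as in (8). Then $F(x,y,0)$ is either $\neg(x\wedge y)$ or $y\to x$. If Γ is passive, it is the former. Put $\lambda=p/(1-p)\le1/2$.

Take any system of constraints of this binary form on $N$ variables. Place each variable in its own group, and tie $J$ further individuals in $J$ further groups. Express each constraint by $F$, with one of the tied individuals as its third argument.

Before conditioning, these atoms are independent with probability $p$. The all-false assignment is a solution. After conditioning, the tied atoms are therefore true with probability at most $p^J/(1-p)^{J+N}\le2^{N-J}$.

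Take $J=N+O(\log(1/\varepsilon))$. The assumed algorithm then estimates, to any inverse polynomial accuracy, the marginals of the distribution that gives each solution $B$ weight $\lambda^{|B|}$.

**The constraint $\neg(x\wedge y)$.** This is the hard-core model with fugacity λ on an arbitrary graph $G$. Each marginal is at most $1/3$, and one minus the marginal of $v$ equals $Z(G-v)/Z(G)$. Deleting the vertices one at a time gives an FPRAS for the partition function $Z(G)$.

Sly and Sun [16] show that, unless NP = RP, no such FPRAS exists on $d$-regular graphs when $d\ge3$ and $\lambda>(d-1)^{d-1}/(d-2)^d$. This inequality holds for large $d$. Hence NP = RP, which also gives an FPRAS for #BIS [5].

**The constraint $y\to x$.** We first remove the weights. Given an implication system on $N$ variables, replace each variable by a cycle of implications on $b$ variables. Add $a$ new variables that each imply one variable of the cycle. The original variable now has total weight 1 when false, and $\lambda^b(1+\lambda)^a$ when true.

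Apply Dirichlet's approximation theorem to $\ln(1/\lambda)/\ln(1+\lambda)$. For every positive integer $Q$, it gives $1\le b\le Q$ and $0\le a=O(Q)$ for which this weight lies between $e^{-1/Q}$ and $e^{1/Q}$. Such a pair can be found by search.

Taking $Q$ to be a large multiple of $N/\varepsilon$, we can thus estimate the marginals of the uniform distribution on the solutions of any implication system.

Fix a variable to the value estimated to be more likely, and propagate the implications. What remains is a smaller implication system. Repeating this step and multiplying the reciprocals of the estimated probabilities gives an FPRAS for the number of solutions.

In particular, we obtain an FPRAS for counting the downsets of a partial order. That problem is equivalent to #BIS under approximation-preserving reductions [5]. ❑
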